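# The tail cost of sharp adaptation in inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian sequence model with noise level $\varepsilon$ and singular values $b_k\sim k^{-\beta}$, $\beta>0$. Suppose that on a ball an estimator mimics the best monotone linear estimator in mean square, with leading constant $K$. We prove that at every signal inside the ball the $(1-e^{-L})$-quantile of its squared error is asymptotically at least $\Gamma(K)\varepsilon^2L^{2\beta+1}$, provided that $\varepsilon^2L^{2\beta+1}$ tends to zero and dominates $\varepsilon^2$, the oracle risk and the remainder. The constant $\Gamma(K)$ is given by a variational formula and is best possible for every $K>1$. It is of order $(K-1)^{-4\beta}$ as $K\downarrow1$, and it is infinite for asymptotically exact oracle inequalities. In contrast, Pinsker's constant can be attained adaptively with a finite tail constant when the smoothness is bounded away from zero. We also find the exact polynomial price of adapting simultaneously to the confidence level and to a Sobolev smoothness in a compact interval.

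*Mathematics Subject Classifications:* 62G05, 62G20, 60F10

*Key words or phrases:* Statistical inverse problems – Oracle inequalities – Lower bounds – Large deviations – Minimax quantiles

## 1. Introduction

Suppose that an element $f$ of a separable Hilbert space is to be recovered from $Y=Af+\varepsilon\xi$, where $A$ is a known compact injective operator, $\xi$ is Gaussian white noise and $\varepsilon>0$ is known. In the singular bases of $A$ the observations become

$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots,\tag{1.1}$$

where $\theta\in\ell_2$ is the coefficient sequence of $f$ and the $\xi_k$ are independent standard normal variables. The following condition is assumed throughout.

**(B)** *The $b_k$ are positive, and $b_k=k^{-\beta}(1+o(1))$ as $k\to\infty$, for some $\beta>0$.*

A constant factor in $b_k$ can be absorbed into $\varepsilon$. We write $p=2\beta+1$.

Cavalier and Tsybakov (2002) showed that in this model adaptation is free to first order in the mean squared risk. By their Corollary 3, a penalized blockwise Stein estimator satisfies, on any fixed ball of $\ell_2$,

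$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+o(1))R^{mon}_\varepsilon(\theta)+\varepsilon^2D_\varepsilon,\qquad\varepsilon\to0.\tag{1.2}$$

Here $R_\varepsilon^{mon}(\theta)$ is the least risk of a linear estimator with monotone weights, and $D_\varepsilon$ may grow arbitrarily slowly. They deduced that the estimator attains the exact minimax constants of Pinsker (1980) on Sobolev and analytic ellipsoids.

We ask how far such results can be strengthened from the mean of the loss to its distribution. For $L>0$ define the quantile

$$q_L(\hat\theta,\theta)=\inf\{x\ge0:\ \mathbf P_\theta(\|\hat\theta-\theta\|^2>x)\le e^{-L}\}.$$

For a linear estimator with finite risk, $q_L$ grows at most linearly in $L$. Adaptive estimators behave differently, and we obtain three results.

First, an oracle inequality with leading constant $K$ forces $q_L$ to be asymptotically at least $\Gamma\varepsilon^2L^p$. This holds at every signal inside the ball, in the range of levels (3.2). We identify the best constant $\Gamma$ and approach it by a modification of Stein's rule (Theorems 1 and 2). Thus the probability of a squared error $\varepsilon^2x$ can decay no faster than about $\exp\{-(x/\Gamma)^{1/p}\}$ in this range.

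Second, the two properties established by Cavalier and Tsybakov have different costs. For (1.2) the constant $\Gamma$ is infinite (Corollary 1). Exact minimax adaptation is compatible with a finite constant, as long as the smoothness is bounded away from zero (Theorem 3).

Third, on a compact scale of Sobolev classes the optimal order of $q_L$ can be attained when either the smoothness or $L$ is known. When neither is known, a power of $\varepsilon$ is lost, and we compute that power (Theorem 4).

Blockwise adaptation goes back to Efroimovich and Pinsker (1984). Mean square oracle inequalities for (1.1) were developed further by Cavalier, Golubev, Picard and Tsybakov (2002), Golubev (2010) and Dalalyan and Salmon (2012). The closest work in motivation is Cavalier and Golubev (2006). They observed that unbiased risk estimation occasionally produces very large errors in ill-posed problems, and they proposed the risk hull method as a remedy. Marteau (2008) related this method to blockwise Stein rules. These papers control expectations. Our results determine how much instability remains for every method.

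For homoscedastic noise, Bellec (2018) proved sharp oracle inequalities in deviation, with a term linear in $L$ and an estimator that does not depend on $L$. Minimax quantiles are studied systematically by Ma, Verchand and Samworth (2024). Devroye, Lerasle, Lugosi and Oliveira (2016) showed that estimators of a mean may need to know the confidence level when the data are heavy-tailed. Here the noise is Gaussian and known, and the obstruction comes from ill-posedness. Our lower bounds combine Pinsker's Gaussian priors with a change of measure in the tradition of Lepskii (1990) and Brown and Low (1996). We know of no earlier lower bound relating the leading constant of an oracle inequality to the tail of the loss in (1.1).

## 2. Oracles and tail constants in sequence space

A *filter* is a non-increasing function $\lambda:(0,\infty)\to[0,1]$ with $\int x^{2\beta}\lambda^2<\infty$. Integrals without limits are over $(0,\infty)$, with respect to $dx$. The linear estimator $\hat\theta_k=\lambda(k)y_k/b_k$ has risk

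$$R_\varepsilon(\lambda,\theta)=\sum_k\{(1-\lambda(k))^2\theta_k^2+\varepsilon^2b_k^{-2}\lambda(k)^2\}.$$

A class $\Lambda$ of filters is *admissible* if it contains $0$ and if, for all $\lambda\in\Lambda$ and $a>0$, it contains $\lambda(\cdot/a)$ and $\max\{\lambda,\mathbf 1_{(0,a]}\}$. Its oracle risk is

$$R_\varepsilon(\theta)=\inf_{\lambda\in\Lambda}R_\varepsilon(\lambda,\theta).$$

The main example is the class $\Lambda_0$ of all filters, for which $R_\varepsilon=R_\varepsilon^{mon}$. We also use

$$\Lambda_\kappa=\Big\{\lambda\in\Lambda_0:\ \int x^{2\beta}\lambda^2\ge\kappa\int x^{2\beta}\lambda\Big\},\qquad0<\kappa\le1.$$

These classes are admissible because $1-\lambda^2\ge1-\lambda$. Up to null sets, $\Lambda_1$ consists of the projection filters.

A *profile* is a non-negative step function $t$ on $(0,\infty)$ with finitely many steps and bounded support. It describes the signal-to-noise ratio as a function of frequency. Put $h(u)=\frac12(u-\log(1+u))$, and note that

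$$2h(u)\le\frac{u^2}{1+u}\le4h(u),\qquad u\ge0.\tag{2.1}$$

Define

$$B(t)=\int\frac{x^{2\beta}\,t}{1+t},\qquad G(t)=\int\frac{x^{2\beta}\,t^2}{1+t},\qquad H(t)=\int h(t),$$

$$F(\lambda,t)=\int x^{2\beta}\{(1-\lambda)^2t+\lambda^2\},\qquad F(t)=\inf_{\lambda\in\Lambda}F(\lambda,t).$$

Pointwise minimization over $\lambda$ gives $F(t)\ge B(t)$. For $K\ge1$ the *tail constant* is

$$\Gamma(K,\Lambda)=\sup_{t:\,H(t)>0}\frac{\big(\sqrt{G(t)}-\sqrt{KF(t)-B(t)}\big)_+^2}{H(t)^p},\tag{2.2}$$

where the supremum is over profiles.

To interpret (2.2), consider a Gaussian prior with profile $t$. Then $B$ is the Bayes risk, $G$ is the squared norm of the posterior mean, and pure noise imitates the resulting data with probability about $e^{-H}$. An oracle inequality allows an estimator to move at most $\sqrt{KF-B}$ away from the posterior mean. The numerator in (2.2) is the squared norm that it must retain.

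**Proposition 1.** *Let $K\ge1$, $0\le\kappa\le1$ and $\eta=K-1+\kappa$. If $\eta>0$, then*

$$c\Big(\frac{1+\eta}{\eta^2}\Big)^{2\beta}\le\Gamma(K,\Lambda_\kappa)\le C\Big(\frac{1+\eta}{\eta^2}\Big)^{2\beta},$$

*where $c,C>0$ depend only on $\beta$. Moreover, $\Gamma(1,\Lambda_0)=\infty$.*

The proof is in Section 6. Every admissible class satisfies $\Gamma(K,\Lambda_1)\le\Gamma(K,\Lambda)\le\Gamma(K,\Lambda_0)$. Hence its tail constant is always positive, and it is finite for $K>1$.

## 3. Oracle inequalities and the tail of the loss

We begin with the lower bound, which applies to arbitrary estimators.

**Theorem 1.** *Let $\Lambda$ be admissible, $K\ge1$, $r>0$ and $D_\varepsilon\ge0$. Suppose that, as $\varepsilon\to0$, the estimators $\hat\theta=\hat\theta_\varepsilon$ satisfy*

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(K+o(1))R_\varepsilon(\theta)+\varepsilon^2D_\varepsilon\quad\text{uniformly in }\|\theta\|\le r.\tag{3.1}$$

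*Let $\theta^0=\theta^0_\varepsilon$ and $L=L_\varepsilon$ satisfy $\limsup\|\theta^0\|<r$ and*

$$R_\varepsilon(\theta^0)+\varepsilon^2(1+D_\varepsilon)=o(\varepsilon^2L^p),\qquad\varepsilon^2L^p\to0.\tag{3.2}$$

*Then*

$$\liminf_{\varepsilon\to0}\frac{q_L(\hat\theta,\theta^0)}{\varepsilon^2L^p}\ge\Gamma(K,\Lambda).$$

For fixed $\theta^0$ we have $R_\varepsilon(\theta^0)\to0$. Levels satisfying (3.2) therefore exist whenever $\varepsilon^2D_\varepsilon\to0$. Theorem 1 and Proposition 1 give the following consequence.

**Corollary 1.** *Suppose that (1.2) holds uniformly in $\|\theta\|\le r$, as it does for the estimator of Cavalier and Tsybakov. Then*

$$q_L(\hat\theta,\theta^0)/(\varepsilon^2L^p)\to\infty$$

*for all $\theta^0$ and $L$ as in Theorem 1, with $\Lambda=\Lambda_0$.*

The divergence can be quantified without asymptotics.

**Proposition 2.** *There are $c,C>0$, depending only on $\{b_k\}$, with the following property. Let $0<\eta\le1$ and $D\ge0$, and suppose that*

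$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+\eta)R^{mon}_\varepsilon(\theta)+D\varepsilon^2\quad\text{for all }\theta\in\ell_2.$$

*If $L\ge C$ and $\eta^{-4\beta}L^p\ge C\{D+\varepsilon^{-2}R^{mon}_\varepsilon(\theta^0)\}$, then*

$$q_L(\hat\theta,\theta^0)\ge c\,\eta^{-4\beta}\varepsilon^2L^p.$$

We now construct an estimator showing that Theorem 1 cannot be improved. Let

$$I_j=\{k:(j-1)^3<k\le j^3\},\qquad T_j=|I_j|,\qquad\varphi_j=T_j^{-1/4},$$

and write $\|x\|_{(j)}^2=\sum_{k\in I_j}x_k^2$. Define

$$\hat t_j=\Big(\frac{\|y\|_{(j)}^2}{\varepsilon^2T_j(1+\varphi_j)}-1\Big)_+,\qquad\tilde\theta_k=\frac{\hat t_j}{1+\hat t_j}\,\frac{y_k}{b_k},\quad k\in I_j.$$

This is a version of the penalized blockwise Stein rule of Cavalier and Tsybakov. Let $\hat t$ be the function equal to $\hat t_j$ on $((j-1)^3,j^3]$. By Lemma 4 in the Appendix, it is almost surely a profile.

Fix $0<\rho\le1$. Let $\hat m$ be the least $m\in\{1,8,27,\dots\}$ such that

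$$H(\hat t\,\mathbf 1_{(m,\infty)})\le m/\rho,\tag{3.3}$$

and put

$$\hat t^+=\hat t\,\mathbf 1_{(\hat m,\infty)},\qquad\Delta=\sqrt{KF(\hat t)-B(\hat t)},\qquad\hat s=\min\Big\{1,\frac{\Delta}{\sqrt{G(\hat t^+)}}\Big\},$$

with $\hat s=0$ if $G(\hat t^+)=0$. The estimator is

$$\theta_k^*=\begin{cases}\tilde\theta_k,&k\le\hat m,\\(1-\hat s)\tilde\theta_k,&k>\hat m.\end{cases}\tag{3.4}$$

The quantity $\Delta^2$ estimates the margin that Stein's rule leaves in the oracle inequality. The estimator spends this margin on shrinking the high frequencies. It uses neither the confidence level nor the value of $\Gamma$.

**Theorem 2.** *Let $\Lambda$ be admissible, $K\ge1$ and $\Gamma=\Gamma(K,\Lambda)<\infty$. For every $\zeta>0$ there are $\rho\in(0,1]$ and $c_1<\infty$, depending only on $\zeta$ and $\{b_k\}$, such that the following hold for all $\varepsilon>0$ and $\theta\in\ell_2$.*

*(i) For every $\delta>0$,*

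$$\mathbf E_\theta\|\theta^*-\theta\|^2\le(K+\delta)R_\varepsilon(\theta)+D(\delta)\varepsilon^2,$$

*where $D(\delta)<\infty$ does not depend on $\theta$ or $\varepsilon$.*

*(ii) For every $L>0$,*

$$q_L(\theta^*,\theta)\le\{\Gamma+\zeta(1+\Gamma)\}\,\varepsilon^2L^p+c_1(1+\Gamma)\{R_\varepsilon(\theta)+\varepsilon^2\}.$$

Theorems 1 and 2 and Proposition 2 are proved in Section 6.

Letting $\delta\to0$ slowly in (i), we see that $\theta^*$ satisfies (3.1) with any $D_\varepsilon\to\infty$. Under (3.2) the last term in (ii) is negligible. Thus $\Gamma(K,\Lambda)$ is exactly the infimum of the tail constants compatible with the leading constant $K$.

*Remark 1.* Take $\Lambda=\Lambda_0$, $K=1+\eta/2$, $\delta=\eta/2$ and $\zeta=1$. The resulting estimator satisfies the hypothesis of Proposition 2 with some $D=D(\eta)$. For $L\ge1$ it has $q_L\le C\eta^{-4\beta}\{\varepsilon^2L^p+R^{mon}_\varepsilon(\theta)\}$, with $C$ independent of $\eta$. The power of $\eta$ in Proposition 2 is therefore exact.

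*Remark 2.* A power remainder changes the exponent of $L$ itself. Suppose that the risk is at most $R_\varepsilon^{mon}+C\varepsilon^2(1+R_\varepsilon^{mon}/\varepsilon^2)^a$ on $\ell_2$, where $4\beta/(4\beta+1)<a<1$. By Young's inequality, Proposition 2 applies for every $\eta\le1$, with $D=C'\eta^{-a/(1-a)}$. Choose $\eta$ so that $\eta^{-4\beta}L^p$ is a large constant times $D$. For all large $L$ this gives

$$q_L(\hat\theta,0)\ge c\,\varepsilon^2L^{pa/(a-4\beta(1-a))}.$$

We do not prove a matching upper bound for this exponent.

*Remark 3.* Ill-posedness is essential. If $b_k\equiv1$, the proof of Theorem 2(i) with $\hat s=0$ shows that $\tilde\theta$ satisfies (1.2). The bounds (6.7) and (6.8), with $M=N$, together with (2.1) and Lemma 4, give $q_L(\tilde\theta,\theta)\le C\{R_\varepsilon^{mon}(\theta)+\varepsilon^2L\}$ for all $L\ge1$.

## 4. Minimax adaptation

Let $\Theta(a,Q)=\{\theta:\sum a_k^2\theta_k^2\le Q\}$, where $Q>0$ and $0<a_k\uparrow\infty$. Denote its minimax mean squared risk by $r_\varepsilon(\Theta)$. We use the theorem of Pinsker (1980) in the following form; see also Theorem 1 of Cavalier and Tsybakov (2002). Under (B), there are positive numbers $w_\varepsilon\to0$ such that the linear estimator with weights $(1-w_\varepsilon a_k)_+$ has maximal risk $(1+o(1))r_\varepsilon(\Theta)$ on $\Theta$. In particular, $r_\varepsilon(\Theta)/\varepsilon^2\to\infty$.

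Fix $Q>0$ and $0<\alpha_1<\alpha_2<\infty$. For the Sobolev ellipsoid $\Theta_\alpha=\Theta(\{k^\alpha\},Q)$ put

$$n_\alpha=\varepsilon^{-2/(2\alpha+p)},\qquad\gamma(\alpha)=\frac{\alpha}{\alpha+\beta},\qquad v_\alpha=\varepsilon^2n_\alpha^p=(\varepsilon^2n_\alpha)^{\gamma(\alpha)}.$$

Thus $v_\alpha$ is the minimax rate. The next lemma is proved in the Appendix.

**Lemma 1.** *There is $c_0>0$ such that, for every estimator, every $\alpha\in[\alpha_1,\alpha_2]$ and $2\le L\le\varepsilon^{-2}$,*

$$\max\Big\{\sup_{\theta\in\Theta_\alpha}q_2(\hat\theta,\theta),\ q_L(\hat\theta,0)\Big\}\ge c_0(\varepsilon^2L)^{\gamma(\alpha)}.$$

We first show that exact minimax constants do not require the heavier tails of Corollary 1.

**Theorem 3.** *(i) There is an estimator $\theta^*$, depending only on $\alpha_1$, $\{b_k\}$ and $\varepsilon$, with the following property. On every ellipsoid $\Theta$ as above with $a_{2k}\ge2^{\alpha_1}a_k$ for all large $k$,*

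$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\theta^*-\theta\|^2=(1+o(1))r_\varepsilon(\Theta),\qquad\varepsilon\to0,$$

*and, for small $\varepsilon$ and all $L\ge1$,*

$$\sup_{\theta\in\Theta}q_L(\theta^*,\theta)\le C\{r_\varepsilon(\Theta)+\varepsilon^2L^p\}.$$

*The constant $C$ depends only on $\alpha_1$ and $\{b_k\}$.*

*(ii) Suppose that $\sup_{\Theta_\alpha}\mathbf E_\theta\|\hat\theta-\theta\|^2\le C_0v_\alpha$ for all $\alpha\in[\alpha_1,\alpha_2]$ and small $\varepsilon$. Then there are $c,C_1>0$ such that, for small $\varepsilon$,*

$$q_L(\hat\theta,0)\ge c\,\varepsilon^2L^p\quad\text{whenever }C_1n_{\alpha_2}\le L\le C_1n_{\alpha_1}.$$

*Proof.* (i) Apply Theorem 2 with $K=\zeta=1$ and $\Lambda=\Lambda_\kappa$, where $\kappa=3^{-p}(1-2^{-\alpha_1})^2$. The tail constant is finite by Proposition 1.

The filter $\lambda(x)=(1-w_\varepsilon a_{\lceil x\rceil})_+$ is positive exactly on some interval $(0,n]$, and $n\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, the condition on $a_k$ gives $\lambda\ge1-2^{-\alpha_1}$ on $(0,n/3]$. Hence $\lambda\in\Lambda_\kappa$, and $\sup_\Theta R_\varepsilon(\theta)\le(1+o(1))r_\varepsilon(\Theta)$. Both assertions now follow from Theorem 2 and $\varepsilon^2=o(r_\varepsilon(\Theta))$.

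(ii) Take $C_1\ge1$ with $c_0C_1^{\gamma(\alpha_1)}>e^2C_0$, and choose $\alpha$ so that $L=C_1n_\alpha$. By Markov's inequality,

$$\sup_{\Theta_\alpha}q_2\le e^2C_0v_\alpha<c_0(\varepsilon^2L)^{\gamma(\alpha)}.$$

Lemma 1 then yields $q_L(\hat\theta,0)\ge c_0v_\alpha=c_0C_1^{-p}\varepsilon^2L^p$. □

Part (i) covers all Sobolev ellipsoids with $\alpha\ge\alpha_1$, as well as the analytic and supersmooth ellipsoids considered by Cavalier and Tsybakov.

We next drop the requirement of optimality in mean and compare all quantiles on an equal footing. Let

$$q_L^*(\alpha)=\inf_{\hat\theta}\sup_{\theta\in\Theta_\alpha}q_L(\hat\theta,\theta),\qquad\psi(\alpha,L)=v_\alpha+(\varepsilon^2L)^{\gamma(\alpha)}.$$

**Theorem 4.** *Let $\alpha$ range over $[\alpha_1,\alpha_2]$ and $L$ over $[2,\varepsilon^{-2}]$, and let $\varepsilon\to0$.*

*(i) We have $q_L^*(\alpha)\asymp\psi(\alpha,L)$ uniformly. This order is attained by an estimator that depends on $\alpha$ but not on $L$. It is also attained by an estimator that depends on $L$ but not on $\alpha$.*

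*(ii) For estimators that depend on neither,*

$$\inf_{\hat\theta}\ \sup_{\alpha,L}\ \sup_{\theta\in\Theta_\alpha}\frac{q_L(\hat\theta,\theta)}{q_L^*(\alpha)}\asymp\varepsilon^{-\chi},\qquad\chi=\max_{\alpha_1\le\alpha\le\alpha_2}\frac{4\alpha\beta(\alpha_2-\alpha)}{\alpha_2(\alpha+\beta)(2\alpha+2\beta+1)}>0.$$

The proof is in Section 6.

## 5. Examples

### 5.1. Deconvolution and derivatives

Consider periodic convolution with a kernel whose Fourier coefficients are non-zero and have moduli asymptotically proportional to $|l|^{-\beta}$. After rescaling, (B) holds in the Fourier ordering. The same is true for estimation of the derivative of order $\beta$ of a periodic function, on the subspace of functions with mean zero.

For the first derivative we have $p=3$. A leading constant $1+\eta$, $0<\eta\le1$, relative to the monotone oracle costs a term of order $\eta^{-4}\varepsilon^2L^3$ in the quantile. If the derivative has unknown smoothness $\alpha\in[1,2]$, the price in Theorem 4 is $\varepsilon^{-1/5}$.

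### 5.2. Tomography

The Radon transform on the disk, in the setting of Section 5.2 of Cavalier and Tsybakov (2002), has singular values proportional to $(l+1)^{-1/2}$, with multiplicity $l+1$. Arranged in decreasing order and rescaled, they satisfy (B) with $\beta=1/4$. For filters that are monotone in this order, a leading constant $1+\eta$, $0<\eta\le1$, costs a term of order $\eta^{-1}\varepsilon^2L^{3/2}$.

The hyperbolic ordering used in that paper does not satisfy (B) and is not covered here.

## 6. Proofs

Except in the proof of Theorem 4, we divide $y$ and $\theta$ by $\varepsilon$ and work with noise level $1$. The constants $c,C$ depend only on $\{b_k\}$ unless stated otherwise.

*Proof of Proposition 1.* **Lower bound.** Let $t=\tau\mathbf 1_{(0,1]}$ with $\tau=16\eta$, and put $\mu=\tau/(1+\tau)$. Then $B(t)=\mu/p$, $G(t)=\tau\mu/p$ and $H(t)=h(\tau)$.

If $\kappa\le1/2$, then $\mu\ge\kappa$, so $\mu\mathbf 1_{(0,1]}\in\Lambda_\kappa$ and $F(t)=B(t)$. If $\kappa>1/2$, then $\tau\ge8K$, and the filter $\mathbf 1_{(0,1]}$ gives $F(t)\le1/p$. In both cases $KF(t)-B(t)\le G(t)/4$. By (2.1),

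$$\Gamma(K,\Lambda_\kappa)\ge\frac{G(t)}{4H(t)^p}\ge\frac{h(\tau)^{-2\beta}}{2p},\qquad h(\tau)\le\frac{128\eta^2}{1+\eta}.$$

When $K=1$ and $\kappa=0$, the first chain of inequalities holds for every $\tau>0$. Letting $\tau\to0$ gives $\Gamma(1,\Lambda_0)=\infty$.

**Upper bound.** The numerator in (2.2) is at most $(G+B-KF)_+$. Fix a profile $t$, write $H=H(t)$, and let $\lambda\in\Lambda_\kappa$. The function $f=(1-K(1-\lambda)^2)_+$ is non-increasing, $f\le\min(1,2\lambda)$, and

$$G(t)+B(t)-KF(\lambda,t)\le\int x^{2\beta}(ft-K\lambda^2).\tag{6.1}$$

Where $f>0$ we have $\lambda>(K-1)/(2K)$, so $K\lambda^2\ge(K-1)f/4$. If $\kappa>0$, we also have $\int x^{2\beta}\lambda^2\ge(\kappa/2)\int x^{2\beta}f$. Consequently,

$$K\int x^{2\beta}\lambda^2\ge\frac\eta8\int x^{2\beta}f.$$

The Cauchy–Schwarz inequality and (2.1) give $(\int_0^Xt)^2\le4H(X+\int_0^Xt)$, whence $\int_0^Xt\le4H+2\sqrt{HX}$. Put $X_0=CH(1+\eta)/\eta^2$, with $C=C(\beta)$ large enough. Then

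$$\int_0^Xx^{2\beta}t\le\frac\eta{16}\int_0^Xx^{2\beta}\qquad\text{for }X\ge X_0.$$

The sets $\{f>u\}$ are intervals starting at zero. Integrating over $u$, we obtain

$$\int_{X_0}^\infty x^{2\beta}ft\le\frac\eta{16}\int x^{2\beta}f\le\frac K2\int x^{2\beta}\lambda^2.$$

On $(0,X_0]$ we use $ft-K\lambda^2/2\le\min(t,2t^2)\le12h(t)$. The right side of (6.1) is thus at most $12X_0^{2\beta}H$. Take the supremum over $\lambda$ and divide by $H^p$. □

**Gaussian perturbations.** The lower bounds use the following construction. Fix $\theta^0\in\ell_2$ and numbers $t_k\ge0$, finitely many of them non-zero. Let $\Pi$ be the joint law of $(\theta,y)$ when $\theta=\theta^0+\vartheta$ and the $\vartheta_k\sim N(0,b_k^{-2}t_k)$ are independent.

Under $\Pi$, the variables $z_k=(y_k-b_k\theta^0_k)/\sqrt{1+t_k}$ are independent and standard normal. We have $\vartheta=\bar\vartheta+\vartheta'$, where

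$$\bar\vartheta_k=\frac{t_kz_k}{b_k\sqrt{1+t_k}},\qquad\vartheta_k'\sim N\Big(0,\frac{b_k^{-2}t_k}{1+t_k}\Big),$$

and the $\vartheta'_k$ are independent of each other and of $y$. The log-likelihood ratio of the law of $y$ under $\Pi$ to $\mathbf P_{\theta^0}$ is

$$\ell=\tfrac12\sum_k\{t_kz_k^2-\log(1+t_k)\}.$$

For an estimator $\hat\theta$, put $U=\hat\theta-\theta^0-\bar\vartheta$. This is a function of $y$, and $\hat\theta-\theta=U-\vartheta'$.

Let $N$ be given by Lemma 2 for $\theta^0$. For any $\lambda\in\Lambda$, averaging the risk of the filter $\max\{\lambda,\mathbf 1_{(0,N]}\}$ gives

$$\mathbf E_\Pi R_1(\theta)\le\sum_kb_k^{-2}\{(1-\lambda(k))^2t_k+\lambda(k)^2\}+C\{1+R_1(\theta^0)\}.\tag{6.2}$$

*Proof of Theorem 1.* After rescaling, (3.1) holds for $\|\theta\|\le r/\varepsilon$. Suppose that $q_L(\hat\theta,\theta^0)\le aL^p$ along a sequence $\varepsilon\to0$, with $a<\infty$. We must show that $a\ge\Gamma(K,\Lambda)$.

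Fix a profile $t$ with $H(t)>0$ and a number $0<\delta<1$. Use the construction above with

$$m=(1-\delta)L/H(t),\qquad t_k=t(k/m).$$

By (3.2), $m\to\infty$. Convergence of Riemann sums and Chebyshev's inequality give, in $\Pi$-probability,

$$m^{-p}\|\bar\vartheta\|^2\to G(t),\qquad m^{-p}\|\vartheta'\|^2\to B(t),\qquad m^{-1}\ell\to H(t).$$

Indeed, each of these three variables has variance $O(1/m)$.

The event $E=\{\|\hat\theta-\theta^0\|^2>aL^p\}$ has $\mathbf P_{\theta^0}$-probability at most $e^{-L}$. Hence

$$\Pi(E)\le e^{(1-\delta/2)L}e^{-L}+\Pi\{\ell>(1-\delta/2)L\}\to0.$$

It follows that $\|U\|=O_\Pi(m^{p/2})$ and $m^{-p/2}\|U\|\ge d-o_\Pi(1)$, where

$$d=\Big(\sqrt{G(t)}-\sqrt a\,\{H(t)/(1-\delta)\}^{p/2}\Big)_+.$$

Given $y$, the product $\langle U,\vartheta'\rangle$ is centered with variance $O(m^{2\beta})\|U\|^2$. It is therefore $o_\Pi(m^p)$, and

$$m^{-p}\|\hat\theta-\theta\|^2\ge B(t)+d^2-o_\Pi(1).$$

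Since $\mathbf E_\Pi\|\vartheta\|^2=O(m^p)=o(\varepsilon^{-2})$, the event $\{\|\theta\|\le r/\varepsilon\}$ has probability tending to one. The loss is non-negative, so

$$\liminf m^{-p}\,\mathbf E_\Pi\big[\|\hat\theta-\theta\|^2\,\mathbf 1\{\|\theta\|\le r/\varepsilon\}\big]\ge B(t)+d^2.$$

Now apply (3.1), followed by (6.2) with the filter $\lambda(\cdot/m)$. By (3.2), the same quantity has upper limit at most $KF(\lambda,t)$ for every $\lambda\in\Lambda$. Here the monotonicity of $\lambda$ justifies comparing the infinite variance sum with its integral.

Thus $d^2\le KF(t)-B(t)$, which implies

$$a\ge(1-\delta)^p\,\frac{\big(\sqrt{G(t)}-\sqrt{KF(t)-B(t)}\big)_+^2}{H(t)^p}.$$

Let $\delta\to0$ and take the supremum over $t$. □

*Proof of Proposition 2.* Put $\tau=16\eta$, $\mu=\tau/(1+\tau)$, $m=\lfloor L/(4h(\tau))\rfloor$ and $t_k=\tau\mathbf 1\{k\le m\}$. Let $S=\sum_{k\le m}b_k^{-2}$ and $V=\tau\mu S$. For $L\ge C$ we have $m\asymp L/\eta^2$ and $V\asymp\eta^{-4\beta}L^p$.

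Average the assumed oracle inequality under $\Pi$, and use (6.2) with $\lambda=\mu\mathbf 1_{(0,m]}$. This gives

$$\mu S+\mathbf E_\Pi\|U\|^2\le(1+\eta)\mu S+C\{1+R_1^{mon}(\theta^0)\}+D.$$

Since $\eta\mu S=V/16$, we get $\mathbf E_\Pi\|U\|^2\le V/8$ if the constant in the proposition is large enough.

The variable $\|\bar\vartheta\|^2$ has mean $V$ and variance at most $CV^2/m$. The variable $\ell$ has mean at most $L/4$ and variance $m\tau^2/2\le CL$. Therefore, for $L\ge C$, the event

$$\{\|U\|^2\le V/2,\quad\|\bar\vartheta\|^2\ge0.9V,\quad\ell\le L/2\}$$

has $\Pi$-probability at least $1/2$. It depends only on $y$, and its $\mathbf P_{\theta^0}$-probability is at least $e^{-L/2}/2>e^{-L}$. On this event $\|\hat\theta-\theta^0\|^2\ge V/25$. □

*Proof of Theorem 2.* Put $g_k=b_k\theta_k$ and

$$t_j=\frac{\|g\|_{(j)}^2}{T_j},\qquad\mu_j=\frac{t_j}{1+t_j},\qquad W_j=\int_{(j-1)^3}^{j^3}x^{2\beta}dx,\qquad G_j=\frac{W_j\hat t_j^2}{1+\hat t_j}.$$

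Let $t$ equal $t_j$ on $((j-1)^3,j^3]$. Its support may be unbounded, but $B(t)$ and $F(t)$ are finite because $\theta\in\ell_2$.

Below, $0<\delta\le1$ is arbitrary. The constants $C_\delta$ may depend on $\delta$ and $\rho$, and in part (i) also on $K$. The symbol $o_j$ denotes deterministic null sequences that depend only on $\{b_k\}$.

By (B), $b_k^{-2}T_j/W_j\to1$ as $j\to\infty$, uniformly in $k\in I_j$. By (2.1) and (3.3),

$$W_j\mu_j\le W_j,\qquad G_j\le4j^{6\beta}H(\hat t^+)\le4j^{3p}/\rho\quad\text{if }j^3>\hat m.\tag{6.3}$$

Hence, in sums of these quantities with coefficients in $[0,1]$, a factor $1+o_j$ can be replaced by $1+\delta$ at the cost of an additive $C_\delta$.

**Bound on the mean risk.** Let $A_j$ be the event that (A.1) holds in block $j$. Gaussian and chi-square tail bounds give

$$\mathbf P(A_j^c)\le Ce^{-c\varphi_j^2T_j}\le Ce^{-cj}.$$

Put $s_j=\hat s\,\mathbf 1\{j^3>\hat m\}$. Apply Lemma 3(b) on $A_j$. On $A_j^c$, apply Lemma 3(a) and the inequality $(u+v)^2\le(1+\varphi_j)u^2+(1+\varphi_j^{-1})v^2$. We obtain

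$$\|\theta^*-\theta\|^2\le\sum_j(1+o_j)(W_j\mu_j+s_j^2G_j)+C\sum_jj^{6\beta}\varphi_j^{-1}(\|\xi\|_{(j)}^2+T_j)\mathbf 1_{A_j^c}.$$

The last sum has bounded expectation by the Cauchy–Schwarz inequality. Since $\sum_js_j^2G_j\le\Delta^2$, (6.3) yields

$$\mathbf E_\theta\|\theta^*-\theta\|^2\le(1+\delta)\{B(t)+\mathbf E_\theta\Delta^2\}+C_\delta.\tag{6.4}$$

Fix $\lambda\in\Lambda$ and set

$$f_x(u)=K\{(1-\lambda(x))^2u+\lambda(x)^2\}-\frac u{1+u}.$$

Then $\Delta^2\le\int x^{2\beta}f_x(\hat t(x))\,dx$ and $f_x'(u)\ge-2\lambda(x)(1+u)^{-2}$. Let $(j-1)^3<x\le j^3$. On $A_j$, Lemma 3(b) gives

$$f_x(\hat t_j)-f_x(t_j)\le2\lambda(x)\Big(\mu_j-\frac{\hat t_j}{1+\hat t_j}\Big)\le\delta\lambda(x)^2+\frac{3\varphi_j\mu_j}\delta.$$

On $A_j^c$ we use $\hat t_j\le(1+\delta)t_j+(1+\delta^{-1})\|\xi\|_{(j)}^2/T_j$, which gives

$$f_x(\hat t_j)-f_x(t_j)\le K\delta(1-\lambda(x))^2t_j+C_\delta\{1+\|\xi\|_{(j)}^2/T_j\}.$$

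Integrate, take expectations and use $\varphi_j\to0$. The result is

$$\mathbf E_\theta\Delta^2\le K(1+\delta)F(\lambda,t)-(1-\delta)B(t)+C_\delta.$$

Since $B(t)\le F(t)$, minimizing over $\lambda$ gives

$$B(t)+\mathbf E_\theta\Delta^2\le K(1+2\delta)F(t)+C_\delta.\tag{6.5}$$

It remains to compare $F(t)$ with the oracle risk. We adapt the idea of Lemma 1 of Cavalier and Tsybakov (2002). Choose $J=J(\delta)$ such that, for $j>J$ and $k\in I_j$,

$$j^3\le(1+\delta)(j-1)^3,\qquad W_j/T_j\le(1+\delta)b_k^{-2}.$$

For $\lambda\in\Lambda$ let $\lambda'=\max\{\lambda(\cdot/(1+\delta)),\mathbf 1_{(0,J^3]}\}\in\Lambda$. If $x$ and $k$ lie in the same interval $((j-1)^3,j^3]$, then $\lambda'(x)\ge\lambda(k)$. Thus

$$\int x^{2\beta}(1-\lambda')^2t\le(1+\delta)\sum_k(1-\lambda(k))^2\theta_k^2.$$

By monotonicity,

$$\int x^{2\beta}\lambda'^2\le C_\delta+(1+\delta)^p\sum_k(k+1)^{2\beta}\lambda(k)^2.$$

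Together with (B), these bounds imply

$$F(t)\le(1+\delta)^{p+1}R_1(\theta)+C_\delta.\tag{6.6}$$

Since $\delta$ is arbitrary, (6.4)–(6.6) prove (i).

**Bound on the tail.** We bound the loss pathwise by the noise statistic $H_0$ of Lemma 4. Let $\mathsf R=1+R_1(\theta)$, take $N$ from Lemma 2, and put $M=\max(\hat m,N)$.

By (2.1), the function $r\mapsto\sqrt{h((r^2-1)_+)}$ is 1-Lipschitz on $[0,\infty)$. Apply this in each block and use Minkowski's inequality:

$$\sqrt{H(\hat t\,\mathbf 1_{(N,\infty)})}\le\sqrt{H_0}+\Big(\sum_{k>N}g_k^2\Big)^{1/2}\le\sqrt{H_0}+C\sqrt N.\tag{6.7}$$

Consecutive positive cubes have ratio at most $8$. Hence (3.3) and (6.7) imply

$$M\le C(N+\rho H_0),\qquad H(\hat t^+)\le\max\{N/\rho,\ (\sqrt{H_0}+C\sqrt N)^2\}.$$

For the second inequality, consider separately the cases $\hat m\le N$ and $\hat m>N$.

The inequality $u\le1+4h(u)$ gives $\sum_{k\le M}\xi_k^2\le C(M+H_0)$. By Lemma 3(a),

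$$M^p+\sum_{k\le M}(\tilde\theta_k-\theta_k)^2\le CM^{2\beta}(M+H_0).\tag{6.8}$$

The right side is at most $C\rho^{2\beta}H_0^p+CN^p/\rho$, as one sees by distinguishing $N\le\rho H_0$ from $N>\rho H_0$. We also have

$$\sum_{\hat m<k\le M}\tilde\theta_k^2\le CN^p/\rho,\qquad\sum_{k>M}\theta_k^2\le4\mathsf R.\tag{6.9}$$

Indeed, the first sum is empty unless $\hat m<N=M$. In that case it is at most $CN^{2\beta}H(\hat t^+)$, by Lemma 3(a) and (2.1).

Finally, $F(\hat t^+)\le F(\hat t)$ and $B(\hat t)\le B(\hat t^+)+M^p$. Therefore

$$\sqrt{KF(\hat t^+)-B(\hat t^+)}\le\Delta+M^{p/2}.$$

Applying the definition (2.2) to the profile $\hat t^+$, we get

$$(1-\hat s)\sqrt{G(\hat t^+)}=\big(\sqrt{G(\hat t^+)}-\Delta\big)_+\le\sqrt\Gamma\,H(\hat t^+)^{p/2}+M^{p/2}.$$

By Lemma 3(a) and (6.3),

$$\sum_{k>\hat m}(\theta_k^*)^2\le(1+\delta)\{\sqrt\Gamma\,H(\hat t^+)^{p/2}+M^{p/2}\}^2+C_\delta.\tag{6.10}$$

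The norm $\|\theta^*-\theta\|$ is at most the sum of the square roots of the four sums in (6.8)–(6.10). Using $N^p\le C\mathsf R$ and the bound on $H(\hat t^+)$, and adjusting $\delta$, we arrive at

$$\|\theta^*-\theta\|\le\{(1+\delta)\sqrt\Gamma+C\rho^\beta\}H_0^{p/2}+C_\delta\sqrt{(1+\Gamma)\mathsf R}.$$

Here $C$ does not depend on $\delta$ or $\rho$, and neither constant depends on $K$ or $\Lambda$. By Lemma 4, $H_0\le(1+\delta)(L+8/\delta)$ with probability at least $1-e^{-L}$. Choosing $\delta$ and $\rho$ small enough in terms of $\zeta$ and squaring proves (ii). □

*Proof of Theorem 4.* We return to noise level $\varepsilon$. Constants may now depend also on $Q,\alpha_1,\alpha_2$. Write $\gamma=\gamma(\alpha)$ and $\gamma_2=\gamma(\alpha_2)$, and note that

$$\varepsilon^{-\chi}=\max_\alpha v_\alpha^{-(1-\gamma/\gamma_2)}.\tag{6.11}$$

**Lower bound in (i).** Since $q_2\le q_L$, Lemma 1 gives $q_L^*(\alpha)\ge c_0(\varepsilon^2L)^\gamma$.

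Next take the Gaussian prior with independent $\theta_k\sim N(0,\varepsilon^2b_k^{-2})$ for $k\le\lfloor cn_\alpha\rfloor$ and $\theta_k=0$ otherwise. For small $c$, Markov's inequality shows that it gives $\Theta_\alpha$ mass at least $3/4$. By Anderson's inequality, the loss of any estimator is stochastically no smaller than that of the posterior mean. For small $\varepsilon$, the latter exceeds $c'v_\alpha$ with probability at least $3/4$. Both events occur together with probability at least $1/2>e^{-L}$, so $q_L^*(\alpha)\ge c'v_\alpha$.

**A family of estimators.** Use the dyadic blocks $[2^i,2^{i+1})$, $i\ge0$, with norms $\|\cdot\|_{[i]}$. For $\theta\in\Theta_\alpha$ and $g_k=b_k\theta_k$ we have $\|g\|_{[i]}\le C_22^{-i(\alpha+\beta)}$, with a fixed $C_2$. Given $u\ge0$, $M\in[1,\infty]$ and $\alpha'\in[\alpha_1,\alpha_2]$, set

$$\tau_i=\varepsilon(2^{i/2+1}+u),\qquad d_i=C_2M2^{-i(\alpha'+\beta)}.$$

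In block $i$, multiply $y$ by $(1-\tau_i/\|y\|_{[i]})_+$ and project the result onto the centered ball of radius $d_i$. Call the outcome $\hat g$, and put $\hat\theta_k=\hat g_k/b_k$.

Both operations are 1-Lipschitz. The first gives the point closest to zero in the ball of radius $\tau_i$ around $y$. If that ball contains $g$, this point is therefore within $\min(\|g\|_{[i]},2\tau_i)$ of $g$.

By Gaussian concentration, $\|\xi\|_{[i]}\le2^{i/2+1}+2\sqrt L$ for all $i$, except on an event of probability at most $\sum_i\exp(-2^{i-1}-2L)\le e^{-L}$. Outside this event, split the noise in each block into a part of norm at most $\tau_i$ and a part of norm at most $\varepsilon(2\sqrt L-u)_+$. We get

$$\|\hat g-g\|_{[i]}\le\min(\|g\|_{[i]},2\tau_i)+(\|g\|_{[i]}-d_i)_++\min\{\varepsilon(2\sqrt L-u)_+,2d_i\}.\tag{6.12}$$

To bound the loss, square (6.12), multiply by $C2^{2i\beta}$ and sum the resulting geometric series. The first term contributes at most $C\{v_\alpha+(\varepsilon u)^{2\gamma}\}$. For finite $M$, the third contributes at most

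$$CM^{2(1-\gamma(\alpha'))}(\varepsilon^2L)^{\gamma(\alpha')}.$$

If $\alpha$ is known, take $u=0$, $M=1$ and $\alpha'=\alpha$. The second term in (6.12) then vanishes. If $L$ is known, take $u=2\sqrt L$ and $M=\infty$. The second and third terms then vanish. In both cases $q_L\le C\psi(\alpha,L)$, which completes the proof of (i).

**Upper bound in (ii).** Take $u=0$, $\alpha'=\alpha_2$ and $M^{2(1-\gamma_2)}=\varepsilon^{-\chi}$. Since $\varepsilon^2L\le1$, the third term contributes at most $C\varepsilon^{-\chi}(\varepsilon^2L)^\gamma$.

The second term vanishes unless $2^{i(\alpha_2-\alpha)}>M$. It therefore contributes nothing if $\alpha=\alpha_2$. For $\alpha<\alpha_2$ it contributes at most

$$CM^{-2\alpha/(\alpha_2-\alpha)}=C\varepsilon^{-\chi}\,\varepsilon^{\chi/(1-\gamma/\gamma_2)}\le C\varepsilon^{-\chi}v_\alpha,$$

by (6.11). Hence $q_L\le C\varepsilon^{-\chi}\psi(\alpha,L)$ for all $\alpha$ and $L$.

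**Lower bound in (ii).** Suppose that $\sup_{\Theta_\alpha}q_L(\hat\theta,\theta)\le X\psi(\alpha,L)$ for all $\alpha$ and $L$. Fix $\alpha$, and define $L$ by $(\varepsilon^2L)^{\gamma_2}=v_\alpha$. For small $\varepsilon$ we have $2\le n_\alpha\le L\le\varepsilon^{-2}$, and both $\psi(\alpha,2)$ and $\psi(\alpha_2,L)$ are at most $2v_\alpha$. Since $0\in\Theta_{\alpha_2}$, Lemma 1 gives

$$2Xv_\alpha\ge c_0v_\alpha^{\gamma/\gamma_2}.$$

Maximizing over $\alpha$ and using (6.11), we obtain $X\ge(c_0/2)\varepsilon^{-\chi}$. □

## Appendix

*Proof of Lemma 1.* Let $k=\lceil(\varepsilon^2L)^{-1/(2\alpha+2\beta)}\rceil$, and let $\theta$ have the single non-zero coordinate $\theta_k=ck^{-\alpha}$. For a small constant $c$ and a suitable $c_0>0$,

$$\theta\in\Theta_\alpha,\qquad x^2:=b_k^2\theta_k^2/\varepsilon^2\le L/3,\qquad\|\theta\|^2/4\ge c_0(\varepsilon^2L)^{\gamma(\alpha)}.$$

Suppose that $q_2(\hat\theta,\theta)<\|\theta\|^2/4$. Then $E=\{\|\hat\theta-\theta\|<\|\theta\|/2\}$ has $\mathbf P_\theta$-probability at least $1/2$. By the Neyman–Pearson lemma,

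$$\mathbf P_0(E)\ge\int_0^\infty\frac{e^{-(|x|+u)^2/2}}{\sqrt{2\pi}}\,du\ge\frac{e^{-x^2}}{\sqrt8}>e^{-L}.$$

On $E$ we have $\|\hat\theta\|>\|\theta\|/2$. Hence $q_L(\hat\theta,0)\ge\|\theta\|^2/4$. □

In the remaining lemmas the noise level is $1$.

**Lemma 2.** *Let $\Lambda$ be admissible, $\theta\in\ell_2$ and $\mathsf R=1+R_1(\theta)$. There is $N\in\{1,8,27,\dots\}$ such that*

$$N^p\le C\mathsf R,\qquad\sum_{k>N}\theta_k^2\le4\mathsf R,\qquad\sum_{k>N}b_k^2\theta_k^2\le CN.$$

*Proof.* Choose a filter with risk at most $\mathsf R$. Let $N_0$ be the last integer with $\lambda(N_0)\ge1/2$, or $0$ if there is none. Then $\sum_{k\le N_0}b_k^{-2}\le4\mathsf R$ and $\sum_{k>N_0}\theta_k^2\le4\mathsf R$.

Let $N$ be the least cube not below $\max(N_0,\mathsf R^{1/p})$. The first two assertions follow. The last sum is at most $CN^{-2\beta}\mathsf R\le CN$. □

**Lemma 3.** *Let $y=g+\xi\in\mathbb R^T$ and $0<\varphi\le1$. Put*

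$$t=\frac{\|g\|^2}T,\qquad\hat t=\Big(\frac{\|y\|^2}{T(1+\varphi)}-1\Big)_+,\qquad\mu=\frac t{1+t},\qquad\hat\mu=\frac{\hat t}{1+\hat t}.$$

*(a) We have $\|\hat\mu y\|^2=(1+\varphi)T\hat t^2/(1+\hat t)$ and $\|\hat\mu y-g\|\le\|\xi\|+\sqrt{2T}$.*

*(b) Suppose that*

$$|\langle\xi,g\rangle|\le\varphi\sqrt T\,\|g\|/4,\qquad\big|\|\xi\|^2-T\big|\le\varphi T/4.\tag{A.1}$$

*Then $\hat t\le t$ and $(1+t)(\mu-\hat\mu)^2\le3\varphi\mu$. Moreover, with an absolute constant $C$, for all $s\in[0,1]$,*

$$\|(1-s)\hat\mu y-g\|^2\le(1+C\sqrt\varphi)\,T\Big(\mu+\frac{s^2\hat t^2}{1+\hat t}\Big).$$

*Proof.* Part (a) follows from the definition of $\hat t$, which also gives $\|(1-\hat\mu)y\|^2\le(1+\varphi)T$.

Under (A.1),

$$\big|\|y\|^2/T-1-t\big|\le\varphi(2\sqrt t+1)/4\le\varphi(1+t)/2.$$

Hence $1+\hat t\le1+t\le(1+3\varphi)(1+\hat t)$. It follows that $0\le\mu-\hat\mu\le\min\{\mu,3\varphi/(1+t)\}$, which proves the first two claims of (b).

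For $\nu=(1-s)\hat\mu$, expand the square and use (A.1):

$$\|\nu y-g\|^2/T\le(1+\varphi/2)\{(1-\nu)^2t+\nu^2\}=(1+\varphi/2)\{\mu+(1+t)(\mu-\nu)^2\}.$$

The last claim follows from

$$(\mu-\nu)^2\le(1+\varphi^{-1/2})(\mu-\hat\mu)^2+(1+\varphi^{1/2})s^2\hat\mu^2$$

and the bounds already obtained. □

**Lemma 4.** *For every $\theta\in\ell_2$, almost surely only finitely many $\hat t_j$ are non-zero. Let*

$$t_j^0=\Big(\frac{\|\xi\|_{(j)}^2}{T_j(1+\varphi_j)}-1\Big)_+,\qquad H_0=\sum_jT_jh(t_j^0).$$

*Then, for all $\delta,L>0$,*

$$\mathbf P\{H_0>(1+\delta)(L+8/\delta)\}\le e^{-L}.$$

*Proof.* We use the Chernoff bound $\mathbf P\{\chi_T^2>T(1+u)\}\le e^{-Th(u)}$ and the inequality $T_j\varphi_j^2\ge j$.

By the Borel–Cantelli lemma, $\|\xi\|_{(j)}^2\le T_j(1+\varphi_j/4)$ for all large $j$, almost surely. The block norms of $\{b_k\theta_k\}$ are bounded, while $\varphi_j\sqrt{T_j}\to\infty$. Hence $\hat t_j=0$ for all large $j$.

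The function $h$ is convex with $h(0)=0$, so $h(u+\varphi_j)\ge h(u)+h(\varphi_j)$. By (2.1), $T_jh(\varphi_j)\ge j/8$. Since $t_j^0>u\ge0$ implies $\|\xi\|_{(j)}^2>T_j(1+u+\varphi_j)$, we obtain

$$\mathbf P\{T_jh(t_j^0)>x\}\le e^{-x-j/8},\qquad x\ge0.$$

Integrating and using independence of the blocks,

$$\mathbf E\,e^{H_0/(1+\delta)}\le\prod_j(1+\delta^{-1}e^{-j/8})\le e^{8/\delta}.$$

Markov's inequality completes the proof. □
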